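# On Non-Anticipating Couplings for Glivenko-Cantelli Convergence

Claude

*Autonomous unpublished manuscript*

**0.** This paper deals with the exponent $\frac14$, which Müller [14] expected to limit the speed of convergence in his invariance principle for empirical distribution functions. For independent observations, uniformly distributed over $[0,1]$, put

$$\Delta_n(t,s):=n^{-1/2}\sum_{k\le nt}\big(1_{[X_k\le s]}-s\big),$$

and let $\Delta$ be the continuous centered Gaussian process with covariance $(t\wedge t')(s\wedge s'-ss')$. In the proof of Theorem 2 of [14] the sample is built from $\Delta$ by Skorokhod embedding, with uniform error $O(n^{-1/6+\varepsilon})$ outside an event of probability $O(1/n)$. Kiefer's embedding [10] gives $n^{-1/6}(\log n)^{2/3}$ almost surely. For unrestricted couplings Müller's expectation was refuted by Komlós, Major and Tusnády [11] (cp. [7]), who reach $n^{-1/2}\log^2 n$.

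Their construction proceeds from coarse scales to fine ones, so that even the first observation depends on distant parts of $\Delta$. Müller reads $\Delta$ in order: block after block in $t$, and from one end of the unit interval to the other in $s$. He runs ahead only by one block and by the fluctuation of his stopping times. We ask what is possible if this order is kept strictly. Call a coupling *non-anticipating* if the first $k$ observations, censored at $s$, are always determined by $\Delta$ on $[0,k/n]\times[0,s]$ and an independent randomization.

For these couplings $\frac14$ is the true exponent, provided the error is measured in root mean square, or uniformly outside an event of probability $O(1/n)$ as in [14]. In either sense every such coupling has error at least $cn^{-1/4}$ (Theorem 1). A two-parameter Skorokhod embedding attains $n^{-1/4}\log n$ (Theorem 2). Thus the exponent $\frac16$ of Müller and Kiefer can be raised to $\frac14$ without anticipation, and no further.

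For larger exceptional probabilities, Theorem 3 gives lower bounds which still exceed the rate of [11] by a power of $n$. Theorem 4 finds the best exponent for partial sums of bounded, non-normal, independent and identically distributed variables in any number $r\ge2$ of parameters. We determine neither the exact power of the logarithm nor whether Theorem 3 is sharp for large exceptional probabilities.

For a single sample size, embeddings with exponent $\frac14$ are due to Brillinger [4] and Müller. Kiefer [9] showed that this exponent is exact for the Skorokhod-Strassen scheme. Our lower bounds assume nothing about stopping times, and they rest on a geometric fact which needs at least two parameters. Beck [3] proved bounds with the same exponents for unrestricted couplings of multivariate empirical processes, but for balls in place of rectangles.

In one parameter, non-anticipating couplings are the causal transport plans of Lassalle [12]; quantitative forms of Donsker's theorem for related distances are in [2]. Our filtration is that of Cairoli and Walsh [6]. The embedding uses the urn flow of Levin and Peres [13], and its balancing of surplus against deficit was suggested by the matching problem of [1]. I know of no earlier determination of the best exponent under non-anticipation in two parameters.

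**1.** A *construction of order* $n$ consists of $\Delta$, a random element $U$ independent of $\Delta$, and independent uniform $X_1,\dots,X_n$, all on one probability space. Let $\mathscr F(t,s)$ be generated by $U$, the null sets and the restriction of $\Delta$ to $[0,t]\times[0,s\wedge1]$. The construction has *look-ahead* $h\ge0$ if

$$[X_k\le s]\in\mathscr F(k/n+h,\ s+h)\qquad(k\le n,\ 0\le s\le1).$$

It is *non-anticipating* if this holds with $h=0$. Its errors are

$$\delta_n:=\sup_{t,s\le1}|\Delta_n-\Delta|(t,s),\qquad \sigma_n^2:=\sup_{t,s\le1}E(\Delta_n-\Delta)^2(t,s).$$

The interpolation in $t$ used in [14] would change them by $O(n^{-1/2})$ only. The letters $c,C$ denote positive constants, not always the same. Lower bounds are asserted for all sufficiently large $n$.

**Theorem 1.** *Every non-anticipating construction has $\sigma_n\ge cn^{-1/4}$. More generally, every construction with look-ahead $h$ has $\sigma_n^2+h\ge cn^{-1/2}$.*

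All moments of $(\Delta_n-\Delta)(t,s)$ are bounded uniformly in $n$ and $t,s\le1$. Hölder's inequality therefore gives $\sigma_n^2\le\Lambda^2+C_\kappa P[\delta_n>\Lambda]^{1-1/\kappa}$ for every $\kappa>1$, and we obtain the following.

**Corollary.** *Let $\gamma>\frac12$. If a non-anticipating construction of order $n\ge n_0(\gamma)$ satisfies $P[\delta_n>\Lambda]\le n^{-\gamma}$, then $\Lambda\ge cn^{-1/4}$.*

*Proof* (Theorem 1). We first pass to innovations, by a discrete form of the transformation in [8]. Given integers $b\ge1$ and $m\ge2$, put

$$t_i=\frac{ib}n,\quad s_j=\frac jm,\quad p_j=\frac1{m-j+1},\quad q_j=1-p_j,\quad \lambda=\frac bm,\quad v_j=\lambda q_j .$$

The indices $k$ with $(i-1)b<k\le ib$ form *block* $i$. A *cell* is a pair $x=(i,j)$ with row $i\ge1$ and column $1\le j<m$. Cells are ordered coordinatewise, $x\parallel y$ means that $x$ and $y$ are incomparable, and $R_x:=\{y:y\le x\}$. For an array $(e_x)$ we write $e(S):=\sum_{x\in S}e_x$.

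For a function $f$ vanishing on both axes, let $f_i(s):=f(t_i,s)-f(t_{i-1},s)$ and

$$(Jf)_{(i,j)}:=\sqrt n\,\big(f_i(s_j)-q_jf_i(s_{j-1})\big).$$

Summation and induction on $j$ give, respectively,

$$(Jf)(R_{(i,j)})=\sqrt n\,\Big(f(t_i,s_j)+\sum_{j'\le j}p_{j'}f(t_i,s_{j'-1})\Big),\tag{1}$$

$$\sqrt n\,f_i(s_j)=\sum_{j'\le j}\frac{m-j}{m-j'}\,(Jf)_{(i,j')}.\tag{2}$$

For $j\le m/2$ the coefficients in the bracket of (1) add up to at most 2.

Put $\xi:=J\Delta_n$, $G:=J\Delta$ and $e:=\xi-G$. For $x=(i,j)$ we have two facts.

(A) $G_x$ is normal with mean 0 and variance $v_j$, and it is independent of $\mathscr F(t_{i-1},1)\vee\mathscr F(\infty,s_{j-1})$. This is checked by computing covariances. If $y\not\ge x$, then $y$ lies in an earlier row or an earlier column. Hence $G_y$ is measurable for this $\sigma$-field, and so is $\xi_y$ if the construction is non-anticipating.

(B) We have

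$$\xi_x=\sum_{k\in\text{block }i}\big(1_{[s_{j-1}<X_k\le s_j]}-p_j1_{[X_k>s_{j-1}]}\big).$$

This has conditional mean 0 given the earlier blocks and all $X_k\wedge s_{j-1}$, hence also given $(\xi_y:y\not\ge x)$.

Let the construction be non-anticipating. If $x\parallel y$, each of the four products in $e_xe_y$ has mean 0 by (A) or (B). Thus

$$Ee_xe_y=0\qquad(x\parallel y).\tag{3}$$

Errors in comparable cells may still cancel. The next lemma, stated for $r$ parameters with a view to Section 4, limits this cancellation.

**Lemma 1.** *Let $Q=\{1,\dots,\ell\}^r$. Let $\mathscr S$ consist of $Q$ and the slabs $\{x\in Q:x_\nu\le u\}$, where $1\le\nu\le r$ and $1\le u<\ell$. There are symmetric coefficients $|c_{xy}|\le4r\ell$ such that every real array satisfies*

$$\sum_{x\in Q}e_x^2\le4\sum_{S\in\mathscr S}e(S)^2+\sum_{x\parallel y}c_{xy}e_xe_y .$$

*Proof.* Write $|x|=\sum_\nu x_\nu$ and $H_k=\{x\in Q:|x|\le k\}$ for $r\le k\le r\ell$, with $H_{r-1}=\emptyset$. Two points $x,y$ lie together in $r\ell+1-\max(|x|,|y|)$ of the sets $H_k$. They lie together in $r\ell+1-|x\vee y|$ members of $\mathscr S$, where $x\vee y$ is the coordinatewise maximum. Hence

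$$\sum_ke(H_k)^2=\sum_{S\in\mathscr S}e(S)^2+\sum_{x,y}\big(|x\vee y|-\max(|x|,|y|)\big)e_xe_y .$$

The last coefficient vanishes when $x$ and $y$ are comparable. Moreover,

$$\sum_xe_x^2+\sum_{x\ne y,\ |x|=|y|}e_xe_y=\sum_k\big(e(H_k)-e(H_{k-1})\big)^2\le4\sum_ke(H_k)^2,$$

and distinct points with $|x|=|y|$ are incomparable. Combining the two displays proves the lemma.

Now take $b=m=[\sqrt n]$, $r=2$ and $\ell=[m/2]$. For $x=(i,j)\in Q$ we have $\xi_x\ge-bp_j\ge-2$, whereas $G_x$ is normal with variance in $[\frac12,1]$. With $\varphi(z):=((-2-z)^+)^2$ it follows that

$$e_x^2\ge\varphi(G_x),\qquad E\varphi(G_x)\ge c_0>0,\tag{4}$$

where $c_0$ is absolute. The family $\mathscr S$ has fewer than $2\ell$ members, and each satisfies $Ee(S)^2\le4n\sigma_n^2$ by (1). Lemma 1, (3) and (4) yield

$$c_0\ell^2\le32\,\ell\,n\sigma_n^2,$$

which is the first assertion.

The second assertion follows from the first by Lemma 2 below. There and in Section 2 we use a standard estimate.

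(O) Let $n^{-1/2}\le h\le1$. If both arguments stay in a fixed bounded set and move by at most $h$, then each of $\Delta_n$, $\Delta$ and the Brownian sheet changes by at most $C\sqrt h$ in $L^2$. Outside an event of probability $Cn^{-3}$, all these changes are at most $C\sqrt{h\log n}$.

For the Gaussian processes this is the usual modulus of continuity. For $\Delta_n$, apply Bernstein's inequality on the net of mesh $1/n$ and use the monotonicity of distribution functions.

**Lemma 2.** *A construction with look-ahead $h\le1$ can be made non-anticipating by changing $\Delta$ and $U$. The change increases $\sigma_n$ by at most $4\sqrt h$. If $h\ge n^{-1/2}$, it increases $\delta_n$ by at most $C\sqrt{h\log n}$ outside an event of probability $Cn^{-3}$.*

*Proof.* The process $W(t,s):=\Delta(t,s)+\int_0^s\Delta(t,u)(1-u)^{-1}du$ is a Brownian sheet, as its covariance shows, and

$$\Delta(t,s)=W(t,s)-(1-s)\int_0^s\frac{W(t,u)}{(1-u)^2}\,du .\tag{5}$$

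So $W$ and $\Delta$ determine each other on every rectangle $[0,t]\times[0,s]$. Continue $W$ beyond $s=1$ by independent noise. Let $W'(t,s)$ be the increment of $W$ over $(h,t+h]\times(h,s+h]$, and obtain $\Delta'$ from $W'$ by (5). Let $U'$ consist of $U$ and the restriction of $W$ to $\{t\wedge s\le h\}$.

Then $U'$ is independent of $\Delta'$, and $\mathscr F(t+h,s+h)\subset\mathscr F'(t,s)$. For $t,s\le1$ the variance of $(W'-W)(t,s)$ is the area of the symmetric difference of two rectangles, which is at most $4h$. The supremum of $|W'-W|$ is controlled by (O). The weights in (5) have total mass at most 2, so these bounds pass to $\Delta'-\Delta$ with a factor 2. This proves the lemma, and with it Theorem 1.

**2.** We now show that the exponent in Theorem 1 is attained.

**Theorem 2.** *For every $n\ge2$ there is a non-anticipating construction with*

$$P\big[\delta_n>Cn^{-1/4}\log n\big]\le Cn^{-2},\qquad \sigma_n\le Cn^{-1/4}(\log n)^{1/2}.$$

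Take independent constructions of orders $2,4,8,\dots$, undo the normalization, and put them end to end. The Borel-Cantelli lemma gives the following, to be compared with the error $n^{1/3}(\log n)^{2/3}$ of [10].

**Corollary.** *There is an infinite sequence of independent uniform variables with $[X_k\le s]\in\mathscr F(k,s)$ for all $k,s$, such that with probability 1*

$$\sup_s\Big|\sum_{k\le n}(1_{[X_k\le s]}-s)-\Delta(n,s)\Big|=O(n^{1/4}\log n).$$

*Proof* (Theorem 2). The plan is as follows. Each cell owns a stretch of Brownian path, and embedding its observations consumes a random length of path. If surpluses were discarded, every cell would contribute to the error. Instead, each cell hands its unread path on to its two successors. The lengths handed on are regulated so that no cell runs short. The error over a rectangle then consists only of the pieces which cross its boundary.

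We may assume $n$ large. With a constant $A\ge1$ to be chosen, take

$$m=\Big[\frac{\sqrt n}{A\log n}\Big],\qquad b=\Big\lceil\frac nm\Big\rceil,\qquad h=\frac bn,\qquad \beta=\frac\lambda{10}.$$

Then $\lambda\ge A^2\log^2n$ and $n^{-1/2}\le1/m\le h\le3An^{-1/2}\log n$. We use the cells with $i\le m$, construct $mb$ observations with look-ahead $h$, and keep the first $n$.

*First step: the construction.* From each cell $x$ draw edges to $x+(1,0)$ and $x+(0,1)$, even if these points are not cells. Add *entry edges* from $(0,j)$ to $(1,j)$ and from $(i,0)$ to $(i,1)$. Every cell now has two incoming and two outgoing edges.

Consider the walk which starts at a cell $y$ and, when at $y+(u,w)$, takes the step $(1,0)$ with probability $(u+1)/(u+w+2)$ and the step $(0,1)$ otherwise. This is Pólya's urn. By induction, its position after $k$ steps is uniform over $k+1$ points. Let $g_y(a)$ be the probability that it uses the edge $a$.

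If $a$ starts at $x$, then $g_y(a)=0$ unless $y\le x$, in which case $g_y(a)\le(|x-y|+1)^{-1}$. At most $k+1$ cells $y\le x$ have $|x-y|=k$. Consequently

$$\sum_yg_y(a)^2\le C\log n.\tag{6}$$

The walk leaves every cell it visits, so

$$\sum_{a\text{ out of }x}g_y(a)-\sum_{a\text{ into }x}g_y(a)=1_{[x=y]}.\tag{7}$$

The $G_x$ are independent. Using independent Brownian bridges and continuations taken from $U$, form independent standard Brownian motions $B_x$ on $[0,\infty)$ with $B_x(v_j)=G_x$, where $x=(i,j)$.

Each edge $a$ will carry a number $f_a$ and a piece of path of duration $f_a^+$, whose total increment we call $Z_a$. On entry edges $f_a=\beta$, and the pieces are independent Brownian paths taken from $U$.

The cells are treated in any order compatible with $\le$. At $x=(i,j)$ do the following.

(i) Form a path $Y_x$ by joining the increments of the two incoming pieces, in a fixed order, and then those of $B_x$.

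(ii) Take in turn each index $k$ of block $i$ which has not been placed in an earlier column. Continue reading $Y_x$ until the new increment reaches $-p_j$ or $q_j$. Call this increment $\xi_{kj}$ and the time spent $\tau_{kj}$. If $\xi_{kj}=q_j$, place $k$ in $(s_{j-1},s_j]$. For indices already placed put $\xi_{kj}=\tau_{kj}=0$.

(iii) Put $T_x:=\sum_{k\in\text{block }i}\tau_{kj}$ and $\eta_x:=T_x-v_j$. For each outgoing edge $a$ put

$$f_a:=\beta-\sum_{y\le x}g_y(a)\eta_y .$$

(iv) Let $u_x:=(T_x-\sum_{a\text{ into }x}f_a^+)^+$ be the time for which $B_x$ has been read. Starting at $u_x$, cut from $B_x$ two consecutive pieces of the durations required by the outgoing edges. Discard any unread part of the incoming pieces.

Indices never placed go to $(s_{m-1},1]$. Finally $X_k$ is chosen uniformly in its interval, by means of further independent variables from $U$.

Everything done at $x$ depends only on $U$ and $(G_y:y\le x)$. Hence the look-ahead is at most $h$.

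*Second step: the law of the sample.* Let $D$ be a set of cells which contains $R_x$ whenever it contains $x$. Call an edge *waiting* if it is an entry edge or starts in $D$, and does not end in $D$. Let $\mathscr G_D$ be generated by the stopped paths $Y_x|_{[0,T_x]}$, $x\in D$. We claim:

(W) The durations of the waiting pieces are $\mathscr G_D$-measurable. Given $\mathscr G_D$, these pieces and the $B_y$, $y\notin D$, are independent Brownian paths.

This is clear for $D=\emptyset$. Assume it for $D$, and let $x$ be a minimal cell outside $D$. Given $\mathscr G_D$, the path $Y_x$ is a Brownian motion, independent of the other waiting pieces and of the other $B_y$, and $T_x$ is a stopping time for it. By the strong Markov property, the continuation of $Y_x$ after $T_x$ is a Brownian motion independent of these objects and of all that has been read. The two new pieces are its increments over disjoint intervals whose endpoints are $\mathscr G_{D\cup\{x\}}$-measurable. This proves (W) for $D\cup\{x\}$.

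In particular, given everything read before, a pair $(\xi_{kj},\tau_{kj})$ for an unplaced index is distributed as the place and time $(\xi,\tau)$ of the exit of Brownian motion from $(-p_j,q_j)$. So the index is placed with conditional probability $p_j$, and $E\tau=p_jq_j$. Since $q_1\cdots q_{j-1}p_j=1/m$, the $X_k$ are independent and uniform. Comparison with (B) shows that $\xi_x=\sum_k\xi_{kj}=Y_x(T_x)$.

*Third step: the durations stay near $\beta$.* Let $\Omega_0$ be the event that $|f_a-\beta|\le\beta/2$ for all edges. We show that $P\Omega_0\ge1-n^{-3}$ if $A$ is large.

Put $I_{kj}=1_{[X_k>s_{j-1}]}$ and $N_x=\sum_{k\in\text{block }i}I_{kj}$. By (2),

$$p_jN_x-\lambda=-\sum_{j'<j}\frac{\xi_{(i,j')}}{m-j'} .$$

Fix an edge $a$ and write $g_{ij}=g_{(i,j)}(a)$. Since $\eta_x=\sum_k(\tau_{kj}-I_{kj}p_jq_j)+q_j(p_jN_x-\lambda)$, we get $\beta-f_a=\sum_{k,j}d_{kj}$, where, for $k$ in block $i$,

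$$d_{kj}:=g_{ij}(\tau_{kj}-I_{kj}p_jq_j)-\bar g_{ij}\xi_{kj},\qquad \bar g_{ij}:=\frac1{m-j}\sum_{j<j'<m}q_{j'}g_{ij'} .$$

In the order of reading, the $d_{kj}$ are martingale differences. Both $g$ and $\bar g$ lie in $[0,1]$. Hardy's inequality says that passing to successive arithmetic means at most doubles the $\ell^2$-norm. Applied in each row from the right end, together with (6), it gives

$$\sum_{i,j}(g_{ij}^2+\bar g_{ij}^2)\le C\log n .$$

For the exit from $(-p,1-p)$, $p\le\frac12$, one has $Ee^{2\tau}=\cos(1-2p)/\cos1\le1+Cp$. Since $\tau^2e^\tau\le C(e^{2\tau}-1)$, $|\xi|\le1$ and $E\xi^2\le p$, it follows that

$$E(\tau+p+|\xi|)^2e^\tau\le Cp.$$

Now use $e^z\le1+z+z^2e^{|z|}$ and $|d_{kj}|\le\tau_{kj}+2$. For $|\theta|\le1$ we obtain

$$E[e^{\theta d_{kj}}\mid\text{past}]\le\exp\{C\theta^2(g_{ij}^2+\bar g_{ij}^2)I_{kj}p_j\},$$

and therefore

$$E\exp\Big\{\theta(\beta-f_a)-C\theta^2\sum_{i,j}(g_{ij}^2+\bar g_{ij}^2)p_jN_{(i,j)}\Big\}\le1 .\tag{8}$$

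The variable $N_x$ is binomial with mean $\lambda/p_j\ge\lambda$, so $P[p_jN_x>2\lambda]\le e^{-\lambda/3}$. If none of these events occurs, the sum in (8) is at most $C\lambda\log n$. Choose $\theta=\pm c/\log n$ and apply Markov's inequality. There are at most $n$ cells and at most $2n$ edges other than entry edges, so

$$1-P\Omega_0\le ne^{-\lambda/3}+4n\exp\{-c\lambda/\log n\}.$$

Here $c$ does not depend on $A$. We fix $A$ so large that the right side is at most $n^{-3}$.

*Fourth step: the error.* By (7),

$$\sum_{a\text{ out of }x}f_a-\sum_{a\text{ into }x}f_a=-\eta_x .$$

On $\Omega_0$ all $f_a$ are positive and $|\eta_x|\le2\beta$. Hence

$$T_x\ge\frac\lambda2-2\beta=3\beta\ge\sum_{a\text{ into }x}f_a,$$

so both incoming pieces are read completely. Moreover $u_x+\sum_{a\text{ out of }x}f_a=T_x-\eta_x=v_j$, so the outgoing pieces end exactly at the time where $B_x$ equals $G_x$. Thus on $\Omega_0$

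$$\xi_x=\sum_{a\text{ into }x}Z_a+B_x(u_x),\qquad G_x=B_x(u_x)+\sum_{a\text{ out of }x}Z_a .$$

When we sum over a rectangle $R=R_x$, the interior edges cancel:

$$e(R)=\sum_{a\text{ entering }R}Z_a-\sum_{a\text{ leaving }R}Z_a\qquad\text{on }\Omega_0 .\tag{9}$$

Each sum has at most $2m$ terms. The first involves only entry edges and is centered normal with variance at most $2m\beta\le b$. By (W), the second is centered normal given $\mathscr G_R$. Its conditional variance is at most $3m\beta\le b$ on an event of $\mathscr G_R$ which contains $\Omega_0$. Therefore

$$P\big(\Omega_0\cap[|e(R)|>2z]\big)\le4e^{-z^2/2b}\qquad(z>0).\tag{10}$$

Sum (2) over the rows and apply partial summation in $j'$. The weights increase to 1, so $\sqrt n(\Delta_n-\Delta)(t_i,s_j)$ is a linear combination of the $e(R_{(i,j')})$, $j'\le j$, with coefficients of total absolute value at most 2. At $s=0$ and $s=1$ the error is zero.

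By (10), the error at all grid points is at most $C\sqrt{h\log n}$ outside an event of probability $Cn^{-3}$. Its $L^2$-norm at each grid point is at most $C\sqrt h$, since by Schwarz's inequality the complement of $\Omega_0$ contributes only $O(n^{-3/2})$ to the second moment.

By (O) both bounds extend to the whole square, and by Lemma 2 they survive the removal of the look-ahead. Since $h\le Cn^{-1/2}\log n$, Theorem 2 is proved.

**3.** A mean square may be large because of a rare event, so Theorem 1 leaves open what happens when a larger exceptional probability is allowed. Lemma 1 holds path by path, however, and can be applied in many small squares at once.

**Theorem 3.** *Let $0<\varepsilon<\frac14$, $n\ge n_0(\varepsilon)$ and $0<\alpha\le\frac12$. If a non-anticipating construction satisfies $P[\delta_n>\Lambda]\le\alpha$, then*

$$\Lambda\ge c_\varepsilon\min\big(n^{-1/4},\ n^{-3/8}\alpha^{-1/4+\varepsilon}\big).$$

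In particular $\delta_n>cn^{-3/8}$ with probability greater than $\frac12$. Also, a coupling bounds the Prokhorov distance for the uniform norm through an inequality $P[\delta_n>\Lambda]\le\Lambda$. For a non-anticipating construction this inequality forces $\Lambda\ge c_\varepsilon n^{-3/10-\varepsilon}$ for every $\varepsilon>0$.

*Proof.* Take $b=m=[\sqrt n]$ again. For an integer $1\le\ell\le m/2$, choose $[m/(2\ell)]^2$ disjoint squares of side $\ell$ among the cells with $i,j\le m/2$. Their total number $M$ of cells lies between $cn$ and $n$.

A slab of one of these squares is a signed sum of at most four rectangles $R_x$. So $|e(S)|\le8\sqrt n\,\delta_n$ by (1). Adding the inequalities of Lemma 1 and using (4), we get

$$\Phi:=\sum_x\varphi(G_x)\le\frac{512\,Mn\,\delta_n^2}{\ell}+\Gamma,\qquad \Gamma:=\sum_{x\parallel y}c_{xy}e_xe_y .\tag{11}$$

Here $c_{xy}=0$ unless $x$ and $y$ lie in the same square. Hence $\sum c_{xy}^2\le64M\ell^4$.

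We claim that for every $\kappa\ge2$

$$\|\Gamma\|_\kappa\le C_\kappa\ell^2\sqrt M .\tag{12}$$

We use Burkholder's inequality [5] in the form $\|\sum d_\nu\|_\kappa^2\le C_\kappa\sum\|d_\nu\|_\kappa^2$ for martingale differences. All moments of $G_x$ and $\xi_x$ are bounded, because $|\xi_x|-2$ is at most a binomial variable of mean 1. By (A) and (B), each of the two arrays, listed row by row, is a sequence of martingale differences. Thus a linear form in either array has $L^{2\kappa}$-norm at most $C_\kappa$ times the $\ell^2$-norm of its coefficients.

By symmetry, $\Gamma$ is twice the sum over the pairs in which $x$ has the later row and $y$ the later column. Over these pairs, expand it into the four sums

$$\sum_x\xi_x\sum_yc_{xy}\xi_y,\qquad\sum_xG_x\sum_yc_{xy}G_y,\qquad\sum_xG_x\sum_yc_{xy}\xi_y,\qquad\sum_yG_y\sum_xc_{xy}\xi_x .$$

List the outer index row by row in the first three sums, and column by column in the fourth. In each case the inner sum and all earlier terms involve only cells which are not $\ge$ the current outer index. So the terms are martingale differences, by (B) in the first sum and by (A) in the others. The inequalities of Burkholder and Schwarz bound each sum in $L^\kappa$ by $C_\kappa(\sum c_{xy}^2)^{1/2}$, which proves (12).

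The summands of $\Phi$ are independent, so $\|\Phi-E\Phi\|_\kappa\le C_\kappa\sqrt M$. Hence $V:=\Gamma-\Phi+E\Phi$ has mean 0 and satisfies the bound (12). By (11) and (4),

$$c_0M\le512\,Mn\,\delta_n^2/\ell+V.$$

Integrate this over $\Omega_1=[\delta_n\le\Lambda]$, which has probability at least $\frac12$. Since

$$E[V;\Omega_1]=-E[V;\Omega_1^c]\le\|V\|_\kappa\,\alpha^{1-1/\kappa},$$

we obtain

$$c_0\le512\,\frac{n\Lambda^2}{\ell}+C_\kappa\,\ell^2n^{-1/2}\alpha^{1-1/\kappa}.$$

Let $\ell$ be the integer part of $\min\big(m/2,\ c_\kappa n^{1/4}\alpha^{-1/2+1/(2\kappa)}\big)$, with $c_\kappa$ so small that the last term is at most $c_0/2$. For large $n$ we have $\ell\ge1$, whatever $\alpha$ is. Then $\Lambda^2\ge c\ell/n$, and the theorem follows on taking $\kappa\ge\max(2,1/(4\varepsilon))$.

**4.** Finally we consider partial sums in $r\ge2$ parameters. Let $\mu$ be a law with mean 0 and variance 1. Let $w^2$ be the least value of $E(\xi-G)^2$ over all pairs with $\xi$ of law $\mu$ and $G$ standard normal. Thus $w>0$ unless $\mu$ is normal.

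Let $G_x$, $x\in\{1,\dots,m\}^r$, $m\ge2$, be independent standard normal variables, and let $U$ be independent of them. A field of independent variables $\xi_x$ of law $\mu$ is *non-anticipating* if each $\xi_x$ is a function of $U$ and $(G_y:y\le x)$. Put $S_x:=\sum_{y\le x}(\xi_y-G_y)$.

**Theorem 4.** *Every non-anticipating field satisfies*

$$\max_xES_x^2\ge\frac{w^2}{4r}\,m^{r-1}.$$

*If $\mu$ has bounded support, there is a non-anticipating field with*

$$\max_xES_x^2\le Cm^{r-1}\log m,\qquad P\big[\max_x|S_x|>Cm^{(r-1)/2}\log m\big]\le Cm^{-2r},$$

*where $C$ depends only on $\mu$ and $r$.*

With $n=m^r$ summands and the norming $\sqrt n$, the best root mean square error for bounded variables is therefore $n^{-1/(2r)}$ up to logarithms. This is so however many moments $\mu$ shares with the normal law.

*Proof.* For $x\parallel y$ the variable $\xi_x$ is independent of $G_y$, so (3) holds for $e=\xi-G$. The family $\mathscr S$ of Lemma 1, with $\ell=m$, has at most $rm$ members. Hence $w^2m^r\le4rm\max_xES_x^2$.

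For the upper bounds let $m$ be large, put $L=\lceil A\log m\rceil$, and enlarge $m$ to a multiple of $L$. Fixing the last $r-2$ coordinates divides the index set into $m^{r-2}$ planes. In each plane run the construction of Section 2 independently, with three changes.

(i) The cells are squares of side $L$, and $v_j=\lambda=L^2$.

(ii) For a cell $z$, the value $B_z(\lambda)$ is the sum of the normal variables over the cell $z-(1,1)$. If there is no such cell, it is taken from $U$. This makes the field non-anticipating.

(iii) The $\lambda$ variables of a cell are read from its path by Skorokhod's rule [15]. By this rule, the exit from a suitable independent random interval produces the law $\mu$ in a time $\tau$ with $E\tau=1$. The intervals are taken from $U$ and are adjoined to $\mathscr G_D$ as they are used. They lie in the convex hull of the support of $\mu$, so $\tau$ has an exponential moment.

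The proof of (W) is unchanged. Now $\beta-f_a$ is a sum of independent copies of $\tau-1$, with weights in $[0,1]$ whose squares add up to at most $C\lambda\log m$. By Bernstein's inequality, for large $A$ the event $\Omega_0$ occurs in all planes with probability at least $1-m^{-2r}$. On this event (9) holds in every plane.

There $S_x$ is a signed sum of a bounded number of terms. Two of them are the sums of the entering and of the leaving pieces, taken over the planes concerned. They are normal and conditionally normal, respectively, with variance $O(m^{r-2}\cdot(m/L)\cdot\beta)=O(Lm^{r-1})$. The others come from incomplete cells and from the shift in (ii). Each of these is a sum of independent centered variables, bounded or normal, with total variance $O(Lm^{r-1})$.

So the probability that $\Omega_0$ occurs in all planes and $|S_x|>z$ is at most $C\exp\{-cz^2/(Lm^{r-1})\}$. Summing over $x$ gives the uniform bound, and integrating over $z$ gives the bound in mean square. The exceptional event contributes only $O(1)$ to the latter, since $ES_x^4=O(m^{2r})$.

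## References

1. Ajtai, M., Komlós, J., Tusnády, G.: On optimal matchings. Combinatorica **4**, 259–264 (1984).
2. Bartl, D., Beiglböck, M., Pammer, G., Schrott, S., Zhang, X.: The Wasserstein space of stochastic processes in continuous time. arXiv:2501.14135 (2025).
3. Beck, J.: Lower bounds on the approximation of the multivariate empirical process. Z. Wahrscheinlichkeitstheorie verw. Geb. **70**, 289–306 (1985).
4. Brillinger, D. R.: An asymptotic representation of the sample distribution function. Bull. Amer. Math. Soc. **75**, 545–547 (1969).
5. Burkholder, D. L.: Distribution function inequalities for martingales. Ann. Probab. **1**, 19–42 (1973).
6. Cairoli, R., Walsh, J. B.: Stochastic integrals in the plane. Acta Math. **134**, 111–183 (1975).
7. Castelle, N., Laurent-Bonvalot, F.: Strong approximations of bivariate uniform empirical processes. Ann. Inst. H. Poincaré Probab. Statist. **34**, 425–480 (1998).
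8. Khmaladze, E. V.: Martingale approach in the theory of goodness-of-fit tests. Theor. Probab. Appl. **26**, 240–257 (1981).
9. Kiefer, J.: On the deviations in the Skorokhod-Strassen approximation scheme. Z. Wahrscheinlichkeitstheorie verw. Geb. **13**, 321–332 (1969).
10. – Skorohod embedding of multivariate rv's, and the sample df. Z. Wahrscheinlichkeitstheorie verw. Geb. **24**, 1–35 (1972).
11. Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent rv's, and the sample df. I. Z. Wahrscheinlichkeitstheorie verw. Geb. **32**, 111–131 (1975).
12. Lassalle, R.: Causal transport plans and their Monge-Kantorovich problems. Stoch. Anal. Appl. **36**, 452–484 (2018).
13. Levin, D. A., Peres, Y.: Pólya's theorem on random walks via Pólya's urn. Amer. Math. Monthly **117**, 220–231 (2010).
14. Müller, D. W.: On Glivenko-Cantelli convergence. Z. Wahrscheinlichkeitstheorie verw. Geb. **16**, 195–210 (1970).
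15. Skorokhod, A. V.: Studies in the theory of random processes. Reading, Mass.: Addison-Wesley 1965.
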